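\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{proposition}[equation]{Proposition}
\newtheorem{lemma}[equation]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[equation]{Definition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tilG}{\widetilde{G}}
\DeclareMathOperator{\Inh}{Inh}

\begin{document}

\noindent{\large\textbf{On threshold-linear networks whose domination-reduced graph falls silent}}\\
\noindent{\it Claude. Autonomous unpublished manuscript}

\section*{Abstract}
Deleting dominated nodes from a directed graph $G$ until none are left produces a reduced graph $\tilG$. Curto proved that this reduction preserves the fixed points of combinatorial threshold-linear networks (CTLNs) and their generalizations (gCTLNs), and suggested that the attractors should also be concentrated on $\tilG$. We show that this can fail for almost every initial condition. Theorem 1 gives, for each choice of CTLN parameters, a graph for which all neurons of $\tilG$ eventually stop firing, on every trajectory that does not converge to the unique fixed point. The exceptional initial conditions have measure zero. Theorem 2 obtains the same behavior from an explicit graph on twelve nodes, for an open set of gCTLN parameters. Both results also hold for the corresponding excitatory-inhibitory networks, provided inhibition is fast enough. Our graphs reach $\tilG$ after two rounds of deletions, and Theorem 3 shows that two is the minimum: if one round suffices, then on every trajectory the highest firing rate is asymptotically attained in $\tilG$.

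\tableofcontents

\section{Introduction: definitions and main results}

Graphical domination compares two nodes of a simple directed graph $G$ by the edges they receive. It was introduced by Curto, Geneson and Morrison \cite{fp} as a way to read off information about the fixed points of a threshold-linear network from its graph. This paper is about how much it can tell us about the rest of the dynamics.

It will be convenient to describe a graph on $[n]=\{1,\dots,n\}$ by its missing edges. For a node $i$, let
$$\Inh(i)=\{j\ne i \mid j\not\to i\}.$$
We say that the nodes in $\Inh(i)$ {\it strongly inhibit} $i$. In this notation, the definition used in \cite{curto} reads as follows.

\begin{definition}
Node $k$ {\it dominates} node $j$ if $\Inh(k)\cup\{k\}\subseteq\Inh(j)$.
\end{definition}

Equivalently, $j\to k$, $k\not\to j$, and every other node that sends an edge to $j$ also sends one to $k$. Domination is a strict partial order on the nodes.

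\paragraph{The networks.}
Fix $\theta>0$ and parameters $0<\eps_j<1$ and $\delta_j>0$ for $j\in[n]$. The {\it generalized combinatorial threshold-linear network} (gCTLN) on $G$ is
$$\dot x_i=-x_i+[y_i]_+,\qquad y_i=\sum_{j}W_{ij}x_j+\theta,$$
where $[y]_+=\max\{y,0\}$, $W_{ii}=0$, $W_{ij}=-1+\eps_j$ for $j\to i$, and $W_{ij}=-1-\delta_j$ for $j\in\Inh(i)$. We call $y_i$ the {\it input} to neuron $i$. If $\eps_j=\eps$ and $\delta_j=\delta$ for all $j$, the network is a CTLN. Setting $\mu_j=1-\eps_j$ and $a_j=\eps_j+\delta_j$, we can write the input as
\begin{equation}\label{eq:input}
y_i=\lambda+\mu_ix_i-\sum_{j\in\Inh(i)}a_jx_j,\qquad \lambda=\theta-\sum_{j=1}^n\mu_jx_j .
\end{equation}
The {\it drive} $\lambda$ is shared by all neurons.

Each gCTLN has a corresponding excitatory-inhibitory network, or E-I TLN \cite{curto}, with one extra variable $x_I$ and a timescale $\tau_I>0$. With $c_j=1+\delta_j$, it is
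$$\dot x_i=-x_i+\Big[\theta+c_ix_i+\sum_{j\to i}a_jx_j-x_I\Big]_+,\qquad \tau_I\dot x_I=-x_I+\Big[\sum_j c_jx_j\Big]_+ .$$
Here the input to neuron $i$ is the expression in the first bracket. In both families, trajectories start in the nonnegative orthant, and a change of $\theta$ only rescales them.

\paragraph{The reduced graph.}
We use three facts from \cite{curto}.
\begin{itemize}
\item[(D1)] A dominated node is still dominated after another dominated node is deleted. Deleting dominated nodes until none remain gives a graph $\tilG$, the {\it reduced graph}, that is independent of the order \cite[Theorem 2 and Section 3.4]{curto}.
\item[(D2)] A dominated neuron has rate zero at every fixed point \cite[Sections 3.2 and 3.3]{curto}. By induction, every fixed point of a gCTLN on $G$ is supported in $\tilG$.
\item[(D3)] Forgetting $x_I$ gives a bijection from the fixed points of an E-I TLN to those of the corresponding gCTLN \cite[Theorem 3]{curto}.
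\end{itemize}
A {\it round} of reduction deletes all the nodes that are currently dominated. By (D1), repeated rounds lead to $\tilG$.

The main theorem of \cite{curto} strengthens (D2): the networks on $G$ and $\tilG$ have the same fixed points. On the basis of this theorem and of simulations, Curto puts forward the informal expectation that activity should settle onto attractors concentrated on $\tilG$. This is an instance of the broader principle that attractors can be predicted from fixed point supports, which works very well in computational studies of small graphs \cite{core}. It is supported rigorously by Lienkaemper's theorem that every trajectory of a CTLN on an acyclic graph converges to a fixed point \cite[Chapter 10]{thesis}.

\paragraph{Main theorems.}
One could hope to prove at least a weak form of this expectation, namely that some neuron of $\tilG$ keeps firing for a set of initial conditions of positive measure. We show that even this is false.

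\begin{definition}\label{def:abandon}
A neuron {\it falls silent} along a trajectory if its input is negative for all large $t$. A gCTLN or E-I TLN on $G$ {\it abandons} $\tilG$ if:
\begin{itemize}
\item[(i)] it has exactly one fixed point;
\item[(ii)] along every trajectory that does not converge to this fixed point, all neurons of $\tilG$ fall silent; and
\item[(iii)] the initial conditions whose trajectories converge to the fixed point form a set of Lebesgue measure zero.
\end{itemize}
\end{definition}

The rate of a neuron that falls silent is eventually a multiple of $e^{-t}$. So if a network abandons $\tilG$, then for almost every initial condition the neurons that are active on the limit set are disjoint from $\tilG$, and hence from the support of the only fixed point.

\begin{theorem}[Theorem 1]\label{thm:1}
For all $0<\eps<1$ and $\delta>0$ there is a graph $G$, which reduces to $\tilG$ in two rounds, such that the CTLN on $G$ with parameters $\eps,\delta$ abandons $\tilG$.

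Moreover, there is an $\eta_0>0$ such that every gCTLN on $G$ with $|\eps_i-\eps|<\eta_0$ and $|\delta_i-\delta|<\eta_0$ for all $i$ abandons $\tilG$, as does the corresponding E-I TLN for every $\tau_I<\eta_0$.
\end{theorem}

This includes the standard parameters $\eps=0.25$, $\delta=0.5$. The graph depends on $\eps$ and $\delta$, and it is large, because strong synapses have to be assembled from many neurons. If the parameters are allowed to differ widely between neurons, twelve nodes suffice. Let $G_{12}$ be the graph with the following missing edges:
$$\begin{array}{c|l@{\qquad\qquad}c|l}
i&\Inh(i)&i&\Inh(i)\\ \hline
1&12&7,10&1,3,8\\
2,5&3,8,12&8&1,4,9\\
3&4,9,12&9&1,2,7\\
4&2,7,12&11&2,5,6,7,10\\
6&2,5,7,10,12&12&2,5,6,7,10,11
\end{array}$$

\begin{theorem}[Theorem 2]\label{thm:2}
The graph $G_{12}$ reduces in two rounds to its subgraph on $\{1,\dots,6\}$. There are a nonempty open set of gCTLN parameters, with all $\eps_i$ close to $1$, and an $\eta_0>0$, such that for these parameters the gCTLN on $G_{12}$ abandons its reduced graph, as does the corresponding E-I TLN for every $\tau_I<\eta_0$.
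\end{theorem}

The number of rounds in these theorems is optimal.

\begin{theorem}[Theorem 3]\label{thm:3}
Suppose $G$ reduces to $\tilG$ in at most one round. Then along every trajectory of every gCTLN on $G$, and of the corresponding E-I TLN with any $\tau_I$,
$$\max_{i\in[n]}x_i(t)-\max_{k\in\tilG}x_k(t)\longrightarrow0$$
exponentially fast, and the neurons of $\tilG$ do not all fall silent.
\end{theorem}

The fixed point in Theorems 1 and 2 is unstable, and this is also necessary. As we note in Section~\ref{sec:one}, a linearly stable fixed point of the gCTLN on $\tilG$ at which no input vanishes remains stable in $G$.

Several other expectations about threshold-linear networks have recently been disproved. Geneson \cite{geneson} and Liu \cite{liu} found CTLNs with stable fixed points that are not supported on cliques. Outside the graph-based setting, \cite{ges} gives a network with an attracting periodic orbit although $-I+W$ is totally Hurwitz. Each of these results exhibits one unexpected attractor. Here we must also exclude all the expected ones, and this requires control of every trajectory. We know of no earlier gCTLN in which almost all trajectories eventually silence every neuron that belongs to a fixed point support.

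Some of our ingredients are borrowed. That cycling can keep a dominated option in use is known in evolutionary game theory, from work of Hofbauer and Sandholm \cite{hs}. We replace nodes by cliques, and use large classes of nodes that strongly inhibit nothing; both devices appear in Liu's study of fixed points \cite{liu}. The construction contains two familiar motifs, a ring of three inhibitors \cite{el} and a feedforward pulse generator \cite{ma}. Finally, the short comparison argument for Theorem 3 is in the spirit of the dynamic domination arguments in \cite[Chapter 10]{thesis}.

\paragraph{Roadmap.}
Section~\ref{sec:relay} defines the graphs, computes their reductions, and introduces a circuit with at most eleven variables that describes their long-term behavior. Section~\ref{sec:proofs} analyzes this circuit and then proves the three theorems.

\section{Relay graphs}\label{sec:relay}

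Throughout, the index $\ell$ is read modulo $3$.

\begin{definition}
A {\it relay graph} has its nodes partitioned into classes
$$S,\ U_0,\ U_1,\ U_2,\ P,\qquad R,\ V_0,\ V_1,\ V_2,\ Q,\qquad Z.$$
All classes except possibly $R$ are nonempty, and $|P|=|Q|=1$. There are a distinguished node $s_0\in S$ and subsets $X_\ell\subseteq U_\ell\cup V_\ell$, each meeting both $U_\ell$ and $V_\ell$. The set $\Inh(i)$ depends only on the class of $i$:
$$\begin{array}{c|l@{\qquad\qquad}c|l}
\text{class}&\Inh&\text{class}&\Inh\\ \hline
S&Z&R&\{s_0\}\\
U_\ell&X_{\ell+1}\cup Z&V_\ell&X_{\ell+1}\cup\{s_0\}\\
P&U_0\cup V_0\cup Z&Q&U_0\cup V_0\cup P\\
&&Z&U_0\cup V_0\cup P\cup Q
\end{array}$$
\end{definition}

For example, $G_{12}$ is the relay graph with $S=\{1\}$, $U_0=\{2,5\}$, $U_1=\{3\}$, $U_2=\{4\}$, $P=\{6\}$, $R=\emptyset$, $V_0=\{7,10\}$, $V_1=\{8\}$, $V_2=\{9\}$, $Q=\{11\}$ and $Z=\{12\}$. Its distinguished subsets are $X_0=\{2,7\}$, $X_1=\{3,8\}$ and $X_2=\{4,9\}$. We write $U=U_0\cup U_1\cup U_2$ and $V=V_0\cup V_1\cup V_2$.

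\subsection{Domination in relay graphs}

\begin{lemma}\label{lem:reduction}
In a relay graph $G$, the first round deletes $Z$, the second deletes $R\cup V\cup Q$, and $\tilG=G|_{S\cup U\cup P}$.
\end{lemma}

\begin{proof}
A node can only dominate nodes that it strongly inhibits. No set $\Inh(i)$ meets two of the three sets $U_\ell\cup V_\ell$, while each node of $U_\ell\cup V_\ell$ is strongly inhibited by a node of $U_{\ell+1}$. So nodes of $U\cup V$ dominate nothing, in $G$ or in any induced subgraph containing $U$. This leaves $s_0$ and the nodes of $P$, $Q$ and $Z$ as possible dominators.

In $G$, the class $Z$ strongly inhibits $s_0$ and $P$, but none of the nodes that they strongly inhibit. Similarly, $Q$ strongly inhibits $Z$, but none of the nodes that $Z$ strongly inhibits. Hence the only dominator is the node of $Q$, which dominates exactly the nodes of $Z$. After $Z$ is deleted, $s_0$ dominates all of $R\cup V$, and $P$ dominates $Q$. After these are deleted too, $s_0$ and $P$ strongly inhibit nothing, so no dominated nodes remain.
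\end{proof}

\subsection{The circuit of a relay graph}\label{sec:circuit}

Fix $0<\eps\le1$ and $a>\eps$, and put $\mu=1-\eps$. The circuit has one variable for each class,
$$\chi=(s,u_0,u_1,u_2,p,r,v_0,v_1,v_2,q,z),$$
and three further parameters $L,b,K$, which will be taken large in that order. Let
$$\xi_\ell=b\,(u_\ell+v_\ell),\qquad \psi=\min\{\xi_0,\xi_1,\xi_2\}.$$
Each coordinate $w$ of $\chi$ obeys
\begin{equation}\label{eq:circuit}
\dot w=-w+[y_w]_+,\qquad y_w=\lambda+\mu w-H_w,
\end{equation}
where the strong inhibition $H_w$ is given by
$$\begin{array}{l@{\qquad}l@{\qquad}l}
H_s=Kz,&H_{u_\ell}=\xi_{\ell+1}+Kz,&H_p=L\xi_0+Kz,\\[2pt]
H_r=as,&H_{v_\ell}=\xi_{\ell+1}+as,&H_q=L\xi_0+ap,\\[2pt]
&&H_z=L\xi_0+ap+aq.
\end{array}$$
If $\eps=1$, we omit the variable $r$ and set $\lambda=1$. If $\eps<1$, we take $\lambda=\Lambda(\chi)$, the unique value for which $[y_s]_++[y_r]_+=1/\eps$. Explicitly, with $\beta_s=\mu s-Kz$ and $\beta_r=\mu r-as$,
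\begin{equation}\label{eq:Lambda}
\Lambda(\chi)=\min\Big\{\frac1\eps-\beta_s,\ \ \frac1\eps-\beta_r,\ \ \frac12\Big(\frac1\eps-\beta_s-\beta_r\Big)\Big\}.
\end{equation}
In both cases the circuit is an ODE with a globally Lipschitz vector field.

The two cases describe the following two {\it base networks}, as a comparison of \eqref{eq:input} with \eqref{eq:circuit} suggests. The precise statement is Lemma~\ref{lem:base}.

\begin{itemize}
\item[(I)] Given $0<\eps<1$ and $\delta>0$, let $a=\eps+\delta$, and suppose that $L$, $b/a$ and $K/a$ are integers. Take a relay graph with
$$|U_\ell|=|V_\ell|=Lb/a,\qquad |Z|=K/a,\qquad |S|=|R|=N,$$
in which $X_\ell$ has $b/a$ nodes in each of $U_\ell$ and $V_\ell$. The base network is its CTLN with parameters $\eps,\delta$ and $\theta=\mu N/\eps$.
\item[(II)] Let $\eps=1$ and $a=2$. The base network is given by \eqref{eq:input} on $G_{12}$, with $\theta=1$, all $\eps_i=1$, and $\delta_i=a_i-1$, where
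$$a_1=a_6=a_{11}=2,\quad a_i=b\ \text{ for } i\in X_0\cup X_1\cup X_2,\quad a_5=a_{10}=(L-1)b,\quad a_{12}=K.$$
These parameters lie on the boundary of the gCTLN range.
\end{itemize}

\paragraph{What does the circuit do?}
The following informal picture may help in reading the proofs. While $z$ is absent, $s$ is on and keeps the $v_\ell$ off, and the $u_\ell$ form a ring oscillator. Once per cycle, the fall of $\xi_0$ releases $p$, $q$ and $z$ together. Although $z$ is dominated, it emits a short pulse before $p$ and $q$ have grown enough to stop it. For large $K$, one pulse turns off $s$, $u_\ell$ and $p$ for longer than a full cycle. The $v_\ell$ then take over the oscillation and produce the next pulse. In case (I), $r$ takes over from $s$ at the same time, which keeps the drive within fixed bounds.

\section{Proofs of the main theorems}\label{sec:proofs}

\subsection{Entire solutions of the circuit}

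By an {\it entire solution} we mean a nonnegative solution that is defined and bounded on all of $\RR$. We often use the following observation. Let $f$ be bounded and locally Lipschitz on $\RR$, and let $c>0$.
\begin{equation}\label{eq:comparison}
\text{If }\dot f\le-c\,(f-A)\text{ almost everywhere on }\{f>A\},\text{ then }f\le A.
\end{equation}
Indeed, otherwise $f$ would be unbounded in backward time. Also, since $\dot w\ge-w$, each coordinate of the circuit, and each $\xi_\ell$, satisfies
\begin{equation}\label{eq:slow}
w(t')\le e^{t-t'}w(t)\qquad\text{for }t'\le t.
\end{equation}
Set $B=(1+a)/\eps^2>1$.

\begin{lemma}\label{lem:bounds}
Every entire solution of the circuit has the following properties.
\begin{itemize}
\item[(i)] We have $1/2\le\lambda\le\eps B$, and each coordinate satisfies $w\le B$ and $y_w\le B-H_w$. In particular, $\dot w=-w$ whenever $H_w\ge B$, and $\dot\xi_\ell=-\xi_\ell$ whenever $\xi_{\ell+1}\ge B$.
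\item[(ii)] If $z\equiv0$, then $\lambda\equiv1$, $s\equiv1/\eps$, and $r\equiv v_\ell\equiv0$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The bounds on $\lambda$ are clear if $\eps=1$. If $\eps<1$, then $\dot s+\dot r=1/\eps-(s+r)$, so $s+r\equiv1/\eps$. Thus $\beta_s$, $\beta_r$ and $\beta_s+\beta_r$ are at most $\mu/\eps$, and \eqref{eq:Lambda} gives $1/2\le\lambda\le1/\eps+as\le\eps B$. Now
$$\dot w=\max\{-w,\ \lambda-\eps w-H_w\}\le-\eps(w-B).$$
So $w\le B$ by \eqref{eq:comparison}, and $y_w\le\eps B+\mu B-H_w=B-H_w$.

(ii) If $\eps=1$, then $\dot s=1-s$ and $s\equiv1$. If $\eps<1$, then $-\dot r=\dot s\ge\lambda-\eps s\ge\lambda-as$. So at each time either $\dot r=-r$, or $\dot r=\lambda-as-\eps r\le-\dot r-\eps r$. In both cases $\dot r\le-\eps r/2$. Hence $r\equiv0$ and $s\equiv1/\eps$, and $\dot s=0$ forces $\lambda\equiv1$. For every $\eps$ we now have $H_{v_\ell}\ge a/\eps>\lambda$, so $\dot v_\ell\le-\eps v_\ell$ and $v_\ell\equiv0$.
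\end{proof}

The next lemma says that when stage $\ell$ of the ring is released from inhibition, at least one of $u_\ell$ and $v_\ell$ responds. This holds no matter what $z$ is doing, so we will never need to follow the handover from $u_\ell$ to $v_\ell$ in detail.

\begin{lemma}\label{lem:release}
There are $\alpha,\gamma\in(0,1)$, depending only on $\eps$ and $a$, such that on every entire solution
$$\xi_{\ell+1}(t)\le\alpha\quad\Longrightarrow\quad\xi_\ell(t)\ge\gamma b.$$
\end{lemma}

\begin{proof}
Choose $T_0>0$ with $aBe^{-\eps T_0}\le1/16$. Put $\beta=\eps/(16a)<1/16$ and $\alpha=\beta e^{-T_0-1}$. If $\xi_{\ell+1}(t)\le\alpha$, then $\xi_{\ell+1}\le\beta$ on $[t-T_0-1,t]$ by \eqref{eq:slow}.

Let $f=s-u_\ell$. The term $Kz$ cancels in $y_s-y_{u_\ell}=\mu f+\xi_{\ell+1}$, so on this interval $\dot f\le-\eps f+\beta$ whenever $f>0$. Consequently,
$$af\le aBe^{-\eps T_0}+a\beta/\eps\le1/8\qquad\text{on }[t-1,t].$$
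Suppose $u_\ell(t)\le1/(8ea)$. Then on $[t-1,t]$ we have $au_\ell\le1/8$ by \eqref{eq:slow}, so $as\le1/4$ and $y_{v_\ell}\ge1/2-\beta-1/4\ge1/8$. It follows that $v_\ell(t)\ge(1-e^{-1})/8>1/16$. We may therefore take $\gamma=\min\{1/16,\ 1/(8ea)\}$.
\end{proof}

We now fix an integer $L\ge2B/\alpha$, and write
$$\rho=\frac{B^2}{\gamma b},\qquad T=\log(2b)+\log(\gamma b/B).$$
From here on, ``$b$ is large'' means that $b$ exceeds a threshold depending only on $\eps$ and $a$, and in particular not on $K$. We always assume that $\gamma b\ge eB$ and $\rho\le\alpha/4$.

\subsection{Large oscillations silence the reduced graph}

We first show that a low value of one $\xi_\ell$ is passed around the ring.

\begin{lemma}\label{lem:step}
Suppose an entire solution has $\xi_{\ell+1}(t_0)\le\alpha$. Then there is a time $t_1$, with $1\le\log(\gamma b/B)\le t_1-t_0\le T$, such that
$$\xi_\ell\ge B\ \text{ and }\ \dot\xi_{\ell+2}=-\xi_{\ell+2}\ \text{ on }[t_0,t_1],\qquad\text{and}\qquad\xi_{\ell+2}(t_1)\le\rho.$$
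\end{lemma}

\begin{proof}
Let $t_*$ be the first time $t\ge t_0$ at which $\xi_{\ell+2}(t)\le B$. Until then $\xi_{\ell+1}$ does not increase, by Lemma~\ref{lem:bounds}. So $\xi_\ell\ge\gamma b\ge B$ by Lemma~\ref{lem:release}, and therefore $\dot\xi_{\ell+2}=-\xi_{\ell+2}$. Since $\xi_{\ell+2}(t_0)\le2bB$, we get $t_*\le t_0+\log(2b)$. We also have $\xi_\ell(t_*)\ge\gamma b$, even if $t_*=t_0$.

Put $t_1=t_*+\log(\gamma b/B)$. By \eqref{eq:slow}, $\xi_\ell\ge B$ on $[t_*,t_1]$. Thus $\xi_{\ell+2}$ continues to decay, and $\xi_{\ell+2}(t_1)\le B\cdot B/(\gamma b)=\rho$.
\end{proof}

Next we show that each trip around the ring makes the dominated class $Z$ fire.

\begin{lemma}\label{lem:pulse}
There is a $z_0>0$, depending only on $\eps$ and $a$, such that the following holds for large $b$. If an entire solution has $\xi_1(t_0)\le\alpha$, then $z\ge z_0$ at some time in $[t_0,t_0+2T]$.
\end{lemma}

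\begin{proof}
Let $T_1=1+\log(4B)$ and $C=2ae^{2aT_1}$. Take $b$ so large that $L\rho\le Be^{-T_1}$ and $C\rho\le1/8$.

Apply Lemma~\ref{lem:step} with $\ell=0$, and then again with $\ell=1$. This gives times $t_0<t_1<t_2\le t_0+2T$ such that $\xi_0\ge B$ on $[t_0,t_1]$, $\dot\xi_0=-\xi_0$ on $[t_1,t_2]$, and $\xi_0(t_2)\le\rho$. Let $t'\in[t_1,t_2]$ be the time at which $L\xi_0=B$. By the choice of $b$, the interval $J=[t',t'+T_1]$ lies in $[t_1,t_2]$. On $[t_0,t']$ we have $H_p,H_q\ge B$, and this interval has length at least $\log(\gamma b/B)$. So $h=p+q$ satisfies $h(t')\le2\rho$.

Let $\nu=\lambda-L\xi_0$ and $A=\int_J[y_z]_+\,dt$. Since $y_z=\nu+\mu z-ah$, we have
\begin{equation}\label{eq:nu}
[\nu]_+\le[y_z]_++ah.
\end{equation}
Both $\dot p$ and $\dot q$ are at most $[\nu]_+$, so $\dot h\le2ah+2[y_z]_+$. Gronwall's inequality gives $ah\le C(\rho+A)$ on $J$. During the last unit of time in $J$ we have $L\xi_0\le1/4$, and so $\nu\ge1/4$. Integrating \eqref{eq:nu} over that unit of time yields
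$$1/4\le A+C(\rho+A).$$
Hence $A\ge1/(8+8C)$. Since $z(t'+T_1)\ge e^{-T_1}A$, we may take $z_0=e^{-T_1}/(8+8C)$.
\end{proof}

Neither $T$ nor $z_0$ depends on $K$, so we are free to choose $K$ after them.

\begin{proposition}\label{prop:large}
Let $b$ be large and $K\ge(B+1)e^{5T}/z_0$. If an entire solution has $\psi(t_0)\le\alpha$, then:
\begin{itemize}
\item[(i)] $\psi(t_1)\le\alpha/4$ for some $t_1\in[t_0+1,t_0+T]$; and
\item[(ii)] $y_s$, $y_p$ and all $y_{u_\ell}$ are at most $-1$ on $[t_0+4T,t_0+5T]$.
\end{itemize}
\end{proposition}

\begin{proof}
Part (i) follows from Lemma~\ref{lem:step}. Applying that lemma at most twice gives a time in $[t_0,t_0+2T]$ at which $\xi_1\le\alpha$. By Lemma~\ref{lem:pulse}, $z\ge z_0$ at some time in $[t_0,t_0+4T]$. By \eqref{eq:slow}, $Kz\ge Kz_0e^{-5T}\ge B+1$ on $[t_0+4T,t_0+5T]$. Part (ii) now follows from $y_w\le B-H_w$.
\end{proof}

\subsection{There are no small oscillations}

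Proposition~\ref{prop:large} leaves open the possibility of an attractor on $\tilG$ whose amplitude is too small to trigger a pulse. The next lemma, about a ring with constant drive, will exclude this.

\begin{lemma}\label{lem:ring}
Fix $0<\eps\le1$ and $\alpha'>0$. For all sufficiently large $b$, any entire solution of
$$\dot u_\ell=-u_\ell+[y_\ell]_+,\qquad y_\ell=1+\mu u_\ell-bu_{\ell+1},$$
that satisfies $bu_\ell(t)\ge\alpha'$ for all $\ell$ and $t$ is the constant solution $u_\ell=1/(b+\eps)$.
\end{lemma}

\begin{proof}
If the $y_\ell$ are never negative, then $u$ solves the affine system $\dot u_\ell=1-\eps u_\ell-bu_{\ell+1}$. Its eigenvalues have real parts $-\eps-b$ and $-\eps+b/2$, so for $b>2$ its only bounded solution on $\RR$ is the constant one.

Suppose then that, for a sequence of values $b\to\infty$, there are solutions as in the statement with $\inf_{\ell,t}y_\ell(t)=-m<0$, where $m$ depends on $b$. After passing to a limit of time translates and rotating the indices, we may assume that $y_1(0)=-m$, and that $y_\ell\ge-m$ at all times. We will show that $y_2$ must drop below $-m$.

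By \eqref{eq:comparison}, $u_\ell\le1/\eps$. Hence
\begin{equation}\label{eq:ydot}
y_\ell\le1/\eps-\alpha',\qquad\text{and}\qquad\dot y_\ell=1-y_\ell+\mu[y_\ell]_+-b[y_{\ell+1}]_+\le1+m-b[y_{\ell+1}]_+.
\end{equation}

{\it Step 1: the state at time $0$.} From $\dot y_1(0)=0$ we get $by_2(0)=1+m$. Near $t=0$ we therefore have $\dot y_1=1-y_1-by_2$, so $0\le\ddot y_1(0)=-b\dot y_2(0)$. By \eqref{eq:ydot}, this means $b[y_0(0)]_+\ge1-\eps y_2(0)>0$. Thus
\begin{equation}\label{eq:initial}
by_2(0)=1+m,\qquad y_0(0)>0,\qquad by_0(0)\ge1-\eps(1+m)/b.
\end{equation}

{\it Step 2: $bm$ is bounded.} While $y_1\le0$ we have $\dot y_1\le1-y_1$. So $y_1\le0$, and $\dot u_1=-u_1$, on $[0,\log(1+m)]$. Since $y_0(0)>0$ implies $bu_1(0)\le1/\eps$, the hypothesis $bu_1\ge\alpha'$ gives $1+m\le1/(\eps\alpha')$.

Let $t_*=\min\{1,\log(1+m)\}$, so that $\eps\alpha'm\le m/(1+m)\le t_*\le m$. On $[0,t_*]$ we have $\dot y_0=1-\eps y_0$, and hence $y_0(t)\ge t/2$. By \eqref{eq:ydot},
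$$-m\le y_2(t_*)\le\frac{1+m}b+(1+m)t_*-\frac{bt_*^2}4.$$
Multiplying by $b$ gives $(\eps\alpha')^2(bm)^2/4\le(1+m)+(2+m)\,bm$. So $bm$ is bounded, and $m\to0$. We may assume $m\le1$.

{\it Step 3: rescaling.} The functions $Y_\ell(t)=by_\ell(t/b)$ satisfy $Y_\ell\ge-bm$ and
$$\dot Y_\ell=1-[Y_{\ell+1}]_++(\mu[Y_\ell]_+-Y_\ell)/b.$$
By \eqref{eq:ydot}, $-[Y_{\ell+1}]_+\le\dot Y_\ell\le2-[Y_{\ell+1}]_+$. On $[0,1]$ we thus have $Y_1\le2$ and $Y_0\ge Y_0(0)-2$. This gives $-bm\le Y_2(1)\le6-Y_0(0)$, so $Y_0(0)$ is bounded.

By \eqref{eq:initial} and continuous dependence on initial values and parameters, a subsequence converges locally uniformly to a solution of
$$\dot Y_\ell=1-[Y_{\ell+1}]_+,\qquad Y_0(0)=1+\beta,\quad Y_1(0)=-\kappa,\quad Y_2(0)=1,$$
where $\beta,\kappa\ge0$, and $Y_2\ge-\kappa$ at all times.

{\it Step 4: the contradiction.} We have $\dot Y_2\le1-Y_0$ and $Y_0(t)=1+\beta+t-\int_0^t[Y_1]_+$. So for $t\ge0$,
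\begin{equation}\label{eq:Y2}
Y_2(t)\le1-\beta t-\frac{t^2}2+\int_0^t(t-t')\,[Y_1(t')]_+\,dt'.
\end{equation}
If $\kappa\ge1/2$, we insert the bound $Y_1(t')\le t'-\kappa$ and obtain
$$Y_2(\kappa+2)\le1-\frac{(\kappa+2)^2}2+\frac43\le\frac13-2\kappa<-\kappa.$$
If $\kappa<1/2$, we use $[Y_0(t)]_+\le1+\beta+t$. This gives $Y_2(t)\ge1-\beta t-t^2/2$, and then $[Y_1(t)]_+\le\beta t^2/2+t^3/6$. Now \eqref{eq:Y2} yields
$$Y_2(2)\le-1-2\beta+\frac{2\beta}3+\frac4{15}\le-\frac{11}{15}<-\kappa.$$
Both cases contradict $Y_2\ge-\kappa$.
\end{proof}

Let $\chi^*$ be the state with $s=1/\eps$, $u_\ell=1/(b+\eps)$, and all other coordinates zero. At $\chi^*$ we have $\lambda=1$ and
$$y_s=s>0,\quad y_{u_\ell}=u_\ell>0,\quad y_r,y_{v_\ell}\le1-\frac a\eps<0,\quad y_p=y_q=y_z=1-\frac{Lb}{b+\eps}<0.$$
So $\chi^*$ is a fixed point, and $m_*=\min\{1,\ \min_w|y_w(\chi^*)|\}$ is positive.

\begin{proposition}\label{prop:small}
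For large $b$ and any $K>0$, an entire solution of the circuit with $\psi\ge\alpha/2$ at all times is the constant $\chi^*$.
\end{proposition}

\begin{proof}
We have $L\xi_0\ge B$ at all times, so $p\equiv q\equiv z\equiv0$ by Lemma~\ref{lem:bounds}(i) and \eqref{eq:comparison}. By Lemma~\ref{lem:bounds}(ii), $\lambda\equiv1$, $s\equiv1/\eps$ and $r\equiv v_\ell\equiv0$. Now apply Lemma~\ref{lem:ring} with $\alpha'=\alpha/2$.
\end{proof}

We now fix $b$, and then $K>1$, so that Propositions~\ref{prop:large} and~\ref{prop:small} both hold. We take $b$ and $K$ to be integer multiples of $a$.

\subsection{Approximate solutions}

To pass from the circuit to networks we use a standard compactness argument. Distances are measured in the maximum norm. Given a Lipschitz vector field $F$ and a compact subset $\Omega$ of the nonnegative orthant, call a $C^1$ curve $x(t)$ an {\it $\eta$-solution in $\Omega$} if $x(t)\in\Omega$ and $|\dot x(t)-F(x(t))|\le\eta$ for all large $t$.

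\begin{lemma}\label{lem:shadow}
For all $\zeta,T'>0$ there is an $\eta>0$ with the following property. If $x$ is an $\eta$-solution in $\Omega$, then for every sufficiently large $t_0$ there is an entire solution of $F$, contained in $\Omega$, that is within $\zeta$ of $x$ on $[t_0,t_0+T']$.
\end{lemma}

\begin{proof}
Otherwise, for each $k$ there is a $(1/k)$-solution $x^k$ in $\Omega$ for which the conclusion fails at arbitrarily large times. Choose such a time $t_k$, so large that the two conditions defining a $(1/k)$-solution hold on $[t_k-k,\infty)$. By the Arzel\`a--Ascoli theorem, a subsequence of the curves $x^k(t_k+\cdot)$ converges locally uniformly on $\RR$. The limit lies in $\Omega$ and satisfies the integral form of $\dot x=F(x)$. Its time translates contradict the choice of $t_k$.
\end{proof}

\begin{proposition}\label{prop:dichotomy}
There is an $\eta\in(0,m_*/2)$ such that every $\eta$-solution $\chi(t)$ of the circuit in the box $\Omega=\{0\le w\le B+1\text{ for all }w\}$ satisfies one of the following.
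\begin{itemize}
\item[(a)] For all large $t$, the inputs $y_s$, $y_p$ and $y_{u_\ell}$ at $\chi(t)$ are at most $-1/2$.
\item[(b)] For all large $t$ and all $w$, $|y_w(\chi(t))-y_w(\chi^*)|\le m_*/2$.
\end{itemize}
\end{proposition}

\begin{proof}
Choose $\zeta$ so that moving $\chi$ by at most $\zeta$ changes $\psi$ by at most $\alpha/4$, and each $y_w$ by at most $m_*/2$. Choose $\eta<m_*/2$ so that Lemma~\ref{lem:shadow} holds with $T'=5T$, both for $\Omega$ and for $\Omega\cap\{\psi\ge\alpha/2\}$.

If $\psi(\chi(t))\ge\alpha/2$ for all large $t$, then Proposition~\ref{prop:small} shows that $\chi(t)$ eventually stays within $\zeta$ of $\chi^*$. This gives (b).

Otherwise $\psi(\chi(t_0))\le\alpha/2$ at some time $t_0$ so large that Lemma~\ref{lem:shadow} applies from $t_0$ on. The nearby entire solution has $\psi(t_0)\le\alpha$. By Proposition~\ref{prop:large}, the inequalities in (a) hold on $[t_0+4T,t_0+5T]$, and $\psi(\chi(t_1))\le\alpha/2$ for some $t_1\in[t_0+1,t_0+T]$. Repeating the argument produces times $t_k$ with $1\le t_{k+1}-t_k\le T$. The intervals $[t_k+4T,t_k+5T]$ cover a half-line, which gives (a).
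\end{proof}

\subsection{From the circuit to gCTLNs and E-I TLNs}

Consider the base networks (I) and (II) of Section~\ref{sec:circuit}, with $L,b,K$ as fixed above. In this subsection $y_i(x)$ denotes the input in the base network. Choose one node from each nonempty class, and let $\pi x$ be the circuit state formed by the rates of these nodes. Let $w(i)$ be the circuit variable for the class of node $i$.

\begin{lemma}\label{lem:base}
Let $0<\eta'\le1$, and in case (I) let $N$ be sufficiently large. Then every entire solution of the base network lies in $[0,B]^n$ and satisfies $|y_i(x)-y_{w(i)}(\pi x)|\le\eta'$ for all $i$, at all times.
\end{lemma}

\begin{proof}
If $i$ and $j$ are in the same class, then $y_i-y_j=\mu(x_i-x_j)$. So $f=x_i-x_j$ satisfies $\dot f\le-\eps f$ when $f>0$. By \eqref{eq:comparison} and symmetry, entire solutions are constant on each class. Equation~\eqref{eq:input} then becomes $y_i=\lambda+\mu w-H_w$ with $w=w(i)$. In case (II) we have $\lambda=1$, so $\pi x$ is an entire solution of the circuit, and Lemma~\ref{lem:bounds} finishes the proof.

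In case (I), the network has drive $\lambda=\mu(N/\eps-\|x\|_1)$, and we must compare this with $\Lambda(\pi x)$. If $\lambda<0$, then $[y_i]_+\le\mu x_i$ for all $i$, so $\frac d{dt}\|x\|_1\le-\eps\|x\|_1$. By \eqref{eq:comparison}, $\|x\|_1\le N/\eps$. Hence $\lambda\ge0$ and $s\le1/\eps$. Writing $\Phi(\lambda)=[\lambda+\beta_s]_++[\lambda+\beta_r]_+$, we compute
\begin{equation}\label{eq:lambdadot}
\dot\lambda=-\lambda-\mu N\Big(\Phi(\lambda)-\frac1\eps\Big)-\mu\sum_{i\notin S\cup R}[y_i]_+.
\end{equation}
If $\lambda>\eps B=(1+a)/\eps$, then $\lambda+\beta_r>1/\eps$, and so $\dot\lambda\le-\lambda$. Therefore $\lambda\le\eps B$ at all times. As in Lemma~\ref{lem:bounds}, it follows that $x_i$, $[y_i]_+$ and $|\dot x_i|$ are at most $B$.

Now let $f=\lambda-\Lambda(\pi x)$. Neither the number of nodes outside $S\cup R$ nor the Lipschitz constant of $\Lambda$ depends on $N$. So \eqref{eq:lambdadot} gives
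$$\big|\dot f+\mu N(\Phi(\lambda)-1/\eps)\big|\le C$$
almost everywhere, with $C$ independent of $N$ and of the solution. The function $\Phi$ has slope at least $1$ where it is positive, and $\Phi(\Lambda)=1/\eps\ge\eta'$. Hence if $|f|>\eta'$, then $\Phi(\lambda)-1/\eps$ has the sign of $f$ and absolute value at least $\eta'$. Once $\mu N\eta'\ge C+1$, we get $\frac d{dt}|f|\le-1$ almost everywhere on $\{|f|>\eta'\}$. Since $f$ is bounded on $\RR$, we conclude that $|f|\le\eta'$.
\end{proof}

By a {\it nearby network} we mean a gCTLN with the same graph and the same $\theta$ as the base network, and with parameters $\eps_i,\delta_i$ close to those of the base network, or else the corresponding E-I TLN with $\tau_I$ small. Along a trajectory of a nearby network, we write $x(t)\in\RR^n$ for the rates of the nodes of $G$, and $\hat y_i(t)$ for their inputs.

\begin{lemma}\label{lem:nearby}
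Fix a base network and $\eta'>0$. In every sufficiently nearby network, each trajectory is bounded in forward time and satisfies
$$\|x(t)\|_1\le2n\theta+2\qquad\text{and}\qquad|\hat y_i(t)-y_i(x(t))|\le\eta'$$
for all $i$ and all large $t$.
\end{lemma}

\begin{proof}
For a gCTLN we have $\dot x_i\le\theta-x_i$, and both claims follow. For an E-I TLN, put $g=x_I-\sum_jc_jx_j$. Then $\hat y_i$ is the input of the corresponding gCTLN minus $g$, and $\dot g=-g/\tau_I-\sum_jc_j\dot x_j$. So almost everywhere,
$$\frac d{dt}\|x\|_1\le-\|x\|_1+n\theta+n|g|,\qquad\frac d{dt}|g|\le-\frac{|g|}{\tau_I}+C\,(1+\|x\|_1+|g|),$$
where $C$ is independent of $\tau_I$ and uniform over nearby parameters. For small $\tau_I$, the function $f=\|x\|_1+|g|/(2C)$ therefore satisfies $\dot f\le-f/2+n\theta+1/2$. Thus $f$ is bounded, and is eventually at most $2n\theta+2$. The second inequality now gives $\limsup_{t\to\infty}|g|=O(\tau_I)$, uniformly over trajectories, and the lemma follows.
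\end{proof}

Let $\sigma=S\cup U$. On the part of the orthant where $\hat y_i>0$ for $i\in\sigma$ and $\hat y_i<0$ for $i\notin\sigma$, a nearby network agrees with an affine system. We call it the {\it $\sigma$-system}.

\begin{lemma}\label{lem:hyperbolic}
In every sufficiently nearby network, the $\sigma$-system has exactly two eigenvalues with positive real part, and none on the imaginary axis.
\end{lemma}

\begin{proof}
Let $M$ be the matrix of the $\sigma$-system of the base network. It is block triangular, with diagonal blocks $-I$ and $-(I-W_\sigma)$, where $W_\sigma$ is the principal submatrix of $W$ on $\sigma$. By \eqref{eq:input}, the rows of $(I-W_\sigma)-\eps I$ depend only on the class. So the eigenvalues of $I-W_\sigma$ are $\eps$, together with those of its restriction to the vectors $(s,u_0,u_1,u_2)$ that are constant on classes.

If $\omega$ is a primitive cube root of unity, then $(0,1,\omega,\omega^2)$ is an eigenvector with eigenvalue $\eps+b\omega$. Here we use that the $U_\ell$ have equal sizes in case (I), and that $\mu=0$ in case (II). These two eigenvalues have real part $\eps-b/2<0$. On the vectors $(s,u,u,u)$, the matrix $I-W_\sigma$ acts as
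$$\begin{pmatrix}\eps+\mu|S|&\mu|U|\\ \mu|S|&\eps+b+\mu|U|\end{pmatrix},$$
which has positive trace and determinant. This proves the claim for $M$, and by continuity for nearby gCTLNs.

For an E-I TLN, use the coordinates $(x,g)$ of the previous proof. Let $M'$ be the matrix of the $\sigma$-system of the corresponding gCTLN, and let $\mathbf 1_\sigma$ be the indicator vector of $\sigma$. The eigenvalues are the roots $\nu$ of
$$\det\begin{pmatrix}\nu I-M'&\mathbf 1_\sigma\\ \tau_I\nu\,c^{\mathsf T}&1+\tau_I\nu\end{pmatrix}.$$
As $\tau_I\to0$ and the parameters tend to those of the base network, this polynomial tends to $\det(\nu I-M)$. So $n$ of its roots tend to the eigenvalues of $M$. The trace of the system is $-1/\tau_I+O(1)$, so the last root has negative real part.
\end{proof}

We can now prove the first two theorems together.

\begin{proof}[Proof of Theorems 1 and 2]
Use base network (I) for Theorem 1 and base network (II) for Theorem 2. The claims about $\tilG$ are contained in Lemma~\ref{lem:reduction}. It suffices to show that every sufficiently nearby network abandons $\tilG$. In case (I) these networks include the CTLN itself. In case (II) the nearby parameters with all $\eps_i<1$ form a nonempty open set.

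Let $\eta$ be as in Proposition~\ref{prop:dichotomy}. In case (I), fix $N$ so that Lemma~\ref{lem:base} holds with $\eta'=\eta/2$. Let $\mathcal A$ be the set of points on entire solutions of the base network. The functions $y_i(x)-y_{w(i)}(\pi x)$ are Lipschitz, so there is a $\zeta\in(0,1)$ such that their absolute values are at most $3\eta/4$ within distance $\zeta$ of $\mathcal A$.

Apply Lemma~\ref{lem:shadow} to the base network on the set $\{x\ge0\mid\|x\|_1\le2n\theta+2\}$. Together with Lemma~\ref{lem:nearby}, it shows that every trajectory of a sufficiently nearby network eventually stays within $\zeta$ of $\mathcal A$ and has $|\hat y_i-y_i(x)|\le\eta/4$. Thus, for all large $t$,
\begin{equation}\label{eq:close}
x(t)\in[0,B+1]^n\qquad\text{and}\qquad|\hat y_i(t)-y_{w(i)}(\pi x(t))|\le\eta\quad\text{for all }i.
\end{equation}
In particular, $\pi x(t)$ is an $\eta$-solution of the circuit, and Proposition~\ref{prop:dichotomy} applies. Recall that $\eta<m_*/2\le1/2$.

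In case (a) of that proposition, \eqref{eq:close} shows that all neurons of $S\cup U\cup P$, that is, all neurons of $\tilG$, fall silent.

In case (b), \eqref{eq:close} shows that each $\hat y_i(t)$ eventually has the sign of $y_{w(i)}(\chi^*)$. From some time on, the trajectory is then a bounded solution of the $\sigma$-system. By Lemma~\ref{lem:hyperbolic}, it converges to the unique equilibrium $x^*$ of that system, and eventually lies in its stable affine subspace $\mathcal E$, which has codimension two. The initial condition therefore belongs to $\bigcup_{k\ge1}\phi_{-k}(\mathcal E)$, where $\phi_t$ is the flow of the network on $\RR^n$ or $\RR^{n+1}$. The vector field is globally Lipschitz, so each $\phi_{-k}$ is Lipschitz, and this union has measure zero.

It remains to identify the fixed points. A gCTLN has at least one, by Brouwer's theorem applied to $x\mapsto[Wx+\theta\mathbf 1]_+$ on $[0,\theta]^n$. By (D3), so does the E-I TLN. Any fixed point is nonzero, so by (D2) and (D3) it gives positive input to some neuron of $\tilG$. Hence a trajectory that converges to a fixed point cannot be in case (a), and must be in case (b). It follows that $x^*$ is the only fixed point, and that the trajectories converging to it are exactly those in case (b). This verifies all three parts of Definition~\ref{def:abandon}.
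\end{proof}

\subsection{Graphs that reduce in one round}\label{sec:one}

In a relay graph, $s_0$ dominates $V$ only after $Z$ has been deleted. When a domination relation holds in $G$ itself, it constrains every trajectory. Indeed, if $k$ dominates $j$ in $G$, then \eqref{eq:input} gives, for all $x\ge0$,
\begin{equation}\label{eq:dom}
y_j-y_k\le\mu_jx_j-(1+\delta_k)x_k\le\mu_j(x_j-x_k).
\end{equation}
This is a quantitative form of the input domination inequality of \cite[Section 3.2]{curto}. It also holds in the E-I TLN, whose inputs differ from those of the gCTLN by a common term.

\begin{proof}[Proof of Theorem 3]
By assumption, $\tilG$ consists of the undominated nodes of $G$. Since domination is a strict partial order, each $j\notin\tilG$ is dominated in $G$ by some $k\in\tilG$. By \eqref{eq:dom}, the difference $f=x_j-x_k$ satisfies $\dot f\le-\eps_jf$ whenever $f>0$. Therefore
$$x_j(t)\le x_k(t)+e^{-\eps_jt}x_j(0),$$
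which proves the first claim. If all neurons of $\tilG$ fell silent, it would follow that $x(t)\to0$, and in the E-I TLN also that $x_I(t)\to0$. Every input would then tend to $\theta>0$, a contradiction.
\end{proof}

Inequality \eqref{eq:dom} also justifies the remark on stable fixed points in the Introduction. Suppose the gCTLN on $G|_{[n]\setminus j}$ has a linearly stable fixed point at which no input vanishes, and extend it by setting $x_j=0$. Then $y_j\le y_k-(1+\delta_k)x_k$, which is negative both when $y_k=x_k>0$ and when $y_k<0$. Restoring $j$ thus only adds the eigenvalue $-1$ to the Jacobian. By induction, such fixed points of $\tilG$ remain attractors in $G$. Theorems 1 and 2 show that nothing similar holds for attractors in general.

\end{document}
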